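# Proportional Allocation at Many Temperatures: Near-Optimal Matching in $\tilde O(1/\sqrt\delta)$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Agrawal, Mirrokni and Zadimoghaddam showed that proportional allocation finds a $(1-\delta)$-approximate bipartite $b$-matching in $O(\delta^{-2}\log(n/\delta))$ rounds, where $n$ is the number of advertisers. Later streaming and distributed algorithms reduced the dependence on the accuracy to $1/\delta$. We reduce it to $1/\sqrt\delta$. On a graph with $N$ nodes, our algorithm scans the edges $O(\delta^{-1/2}\log^8(N/\delta))$ times and stores $N\cdot\mathrm{poly}(\log N,1/\delta)$ words. On lopsided graphs, splitting the impressions among independent machines replaces $N$ by $n$ in both bounds. The same rate holds for weighted matching with additive error. The algorithm adds up proportional allocations at logarithmically many temperatures, gives a bonus to edges between dissimilar nodes, and updates all scores jointly from a sample of the edges.

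## 1. Introduction

Bipartite $b$-matching is the standard model for assigning impressions to advertisers with limited budgets. In large instances the edges do not fit on one machine. An algorithm must then keep a small summary and improve it in rounds, each of which reads the whole input. The number of rounds is the main cost.

Agrawal et al. (2018) analyzed a very simple algorithm of this kind. Each advertiser has a priority score, and each impression is split among its neighbors in proportion to their scores. A score goes down when its advertiser receives too much, and up when it receives too little. Their main theorem gives a $(1-\delta)$-approximate fractional matching after $O(\delta^{-2}\log(n/\delta))$ rounds. Several other methods need only about $\delta^{-1}\log N$ rounds. To our knowledge, no algorithm with memory $N\cdot\mathrm{poly}(\log N,1/\delta)$ was known to use $\delta^{-c}\,\mathrm{polylog}\,N$ rounds for any constant $c<1$.

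We obtain $c=1/2$. The obstacle is the following. View a score as $\exp(-y_a/\tau)$, where $y_a\in[0,1]$ is a price and $\tau$ is a temperature. Accuracy $\delta$ calls for a temperature of about $\delta$. If prices move by much more than $\delta$ in a round, edges that carried almost nothing can suddenly dominate, and a sample of the current allocation does not reveal them.

We nevertheless move prices by about $\sqrt\delta$ per round, and we cap the growth of every edge. Each use of the cap relaxes a dual constraint, so we must show that the total relaxation is cheap. Two devices ensure this. First, we run allocations at many temperatures, so that an edge is noticed at a high temperature before it matters at a low one. Second, each node carries a unit vector, and edges between dissimilar vectors receive a bonus. The bonus spreads the allocation so well that, if its own edges change little, then all dangerous edges of the graph have a small vertex cover.

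The gain has costs. The algorithm is randomized, its memory has a polynomial factor in $1/\delta$, and a coordinator solves a convex program in each round. Some nonlocal computation is unavoidable (Remark 1). Because of the logarithmic factors, we beat $\delta^{-1}\log N$ only when $\delta$ is below an inverse polylogarithm of $N$. For example, if $\delta=N^{-c}$ with $c<2/7$, the number of rounds falls from about $N^{c}$ to about $N^{c/2}$ with subquadratic memory. We do not address the entropy objective of Agrawal et al.

### 1.1. Related work

The table lists the main round bounds for $(1-\delta)$-approximate bipartite matching. Some are stated in their sources for unit capacities, and $\Delta\ge2$ denotes the maximum degree.

| Source | Rounds |
|---|---|
| Agrawal et al. (2018) | $O(\delta^{-2}\log(n/\delta))$ |
| Assadi et al. (2021) | $O(\delta^{-2})$ |
| Assadi et al. (2022) | $O(\delta^{-1}\log N\log(1/\delta))$ |
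| Ahn & Guha (2018); Assadi (2024) | $O(\delta^{-1}\log N)$ |
| Cohen & Roghani (2026) | $O(\delta^{-1}\log\Delta)$ |
| This paper | $O(\delta^{-1/2}\log^8(N/\delta))$ |

The algorithms of Ahn & Guha and of Assadi are closest to ours in form. They also sample edges according to evolving weights and solve a problem on the sample. With memory about $N^{1+1/p}$, the bound of Ahn & Guha becomes $O(p/\delta)$, which is still linear in $1/\delta$. Łącki et al. (2025) showed that proportional allocation gives a $(2+\delta)$-approximation in a number of rounds logarithmic in the arboricity. Assadi & Sundaresan (2023) proved a conditional lower bound of $\Omega(\log(1/\delta))$ passes for constant $\delta$.

Our analysis borrows several ideas. Perturbing an instance to allow long steps comes from interior point methods for maximum flow (Mądry, 2013; Kathuria et al., 2020). A square-root trade-off is implicit in the latter work, with the error measured against the number of edges. On dense graphs this is too weak for matching. Reweighting the edges to remove the dependence on their number is due to Lee & Sidford (2014). Our potential on vectors is inspired by the embeddings of Arora et al. (2009) and the entropy potential of Khandekar et al. (2007). Inequality (11) is a discrete form of a known property of best-response dynamics (Hofbauer & Sandholm, 2009; Fox & Shamma, 2013). Algorithm 2 adapts the vertex reduction of Assadi et al. (2022), and sampling the impressions of a lopsided graph goes back at least to Charles et al. (2010).

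### 1.2. Organization of the paper

Section 2 defines the problems and the model, and Section 3 gives the algorithms. Section 4 states the results. It then reduces the cardinality theorem to the weighted one by a combinatorial argument, and proves the weighted theorem by a primal-dual argument.

## 2. Problem Formulation

The input is a bipartite graph with impressions $\mathbb I$, advertisers $\mathbb A$ and edges $\mathbb E$. Let $V=\mathbb I\cup\mathbb A$ and $n=|\mathbb A|$, and let $N\ge2$ be a known upper bound on $|V|$. Node $v$ has capacity $b_v>0$, and $B=\sum_vb_v$. For $x\in\mathbb R_{\ge0}^{\mathbb E}$ put $\mathrm{Alloc}_v(x)=\sum_{e\ni v}x_e$. We call $x$ a *fractional matching* if $\mathrm{Alloc}_v(x)\le b_v$ for all $v$.

**Maximum cardinality matching.** Here $b_i=1$ for each impression and $b_a=C_a$ is an integer for each advertiser. The goal is to maximize $\sum_ex_e$.

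**Maximum weighted matching.** Here capacities are arbitrary, edges have weights $r_e\in[0,1]$, and the goal is to maximize $\langle r,x\rangle$. In both problems OPT denotes the optimum. If the capacities are integers, every subgraph has an integral optimal solution.

For prices $y\in\mathbb R^V$, the *slack* of $e=(i,a)$ is $s_e(y)=y_i+y_a-r_e$. If prices and slacks are nonnegative, then $\mathrm{OPT}\le\langle b,y\rangle$. For any $x\ge0$ define
$$\mathrm{val}(x)=\langle r,x\rangle-\sum_v(\mathrm{Alloc}_v(x)-b_v)_+=\min_{y\in[0,1]^V}\big(\langle b,y\rangle-\langle x,s(y)\rangle\big).\tag{1}$$
Removing the excess at each node leaves a fractional matching of weight at least $\mathrm{val}(x)$ on the support of $x$. In particular $\mathrm{val}(x)\le\mathrm{OPT}$.

**Rounds.** A round is one scan of the edges, in any order, followed by a computation at a coordinator. Memory is counted in words, each holding an identifier or a real number. This is the multi-pass streaming model. Remark 2 discusses edges spread over many machines. The notation $\tilde O$ hides powers of $\log(N/\delta)$.

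## 3. Proportional allocation at many temperatures

Fix a sufficiently large absolute constant $K$. The algorithm has a step size $\epsilon$. We put $L=2\ln(N/\epsilon)$ and require $\epsilon\le1/4$ and $\epsilon\le1/(KL^6)$. The other parameters are
$$\lambda=8L^3,\qquad\eta=\frac1{6\lambda},\qquad\theta=64\lambda L^2,\qquad\omega=\frac{\epsilon B}{N^2},\qquad M=\Big\lceil\frac{KNL}{\epsilon^6}\Big\rceil.$$
The temperatures are $\tau_j=2^{-j}\theta\epsilon$ for $0\le j\le J$, where $J$ is the first index with $\tau_J\le\epsilon^2$. Let $\kappa_t=(1+\epsilon/2)^t$, and let $R$ be the largest integer with $\kappa_R\le1/(K\epsilon^2L^9)$. These choices give
$$L\ge4,\quad\epsilon\le\eta,\quad\tau_0\le\tfrac12,\quad J+1\le2L,\quad\sum_j\tau_j^{-1}\le\frac4{\epsilon^2},\quad R\le\frac{3L}\epsilon.$$

**Dissimilarities.** Let $\mathcal Z$ be the set of matrices $z_{uv}=1-\langle p_u,p_v\rangle$, where $(p_v)_{v\in V}$ are unit vectors with nonnegative inner products. This set is convex and compact, and its members have entries in $[0,1]$. Define the convex function
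$$\Phi(z)=\sum_vb_v\ln\sum_{u\in V}\exp(-Lz_{uv})\ \in\ [0,B\ln N].$$
It is small when the vectors are far apart. We also use the scalar function $\phi(z)=z+z^2$.

**States.** A state consists of prices $y\in[0,1]^V$ and, for each $j$, a matrix $z^j\in\mathcal Z$ and positive edge *shares* $w^j_e$. Write $\bar w^j_e=\max\{w^j_e,\omega\}$ and $W^j=\sum_e\bar w^j_e$. The state after round $t$ defines an allocation $x$ and gradients $g,h^j$:
$$x_e=\frac1{\kappa_t}\sum_j\frac{w^j_e}{\tau_j},\qquad g_v=\kappa_t\big(b_v-\mathrm{Alloc}_v(x)\big),\qquad h^j_e=(1+2z^j_e)\,w^j_e.\tag{2}$$
Two nonnegative *gaps* measure how far prices and vectors are from best responses to these gradients:
$$G(y,g)=\max_{y^\circ\in[0,1]^V}\langle g,y-y^\circ\rangle,\qquad\Gamma(z,h)=\max_{z^\circ\in\mathcal Z}\big(\langle h,z-z^\circ\rangle+\Phi(z)-\Phi(z^\circ)\big).$$
Here $\langle h,z\rangle=\sum_{e\in\mathbb E}h_ez_e$.

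**Moves.** A *target* consists of $\hat y\in[0,1]^V$ and matrices $\hat z^j\in\mathcal Z$. Moving toward it produces the following state, in which the index $j$ is suppressed on $z$ and $w$:
$$y'=(1-\epsilon)y+\epsilon\hat y,\qquad z'=(1-\eta)z+\eta\hat z,\tag{3}$$
$$w'_e=\min\big\{w_e\exp(\lambda q_e),\ 3\bar w_e\big\},\qquad q_e=\phi(z'_e)-\phi(z_e)-\frac{s_e(y')-s_e(y)}{\tau_j}.\tag{4}$$
We call $3\bar w_e$ the *cap*. Until the cap binds, the shares of impression $i$ at temperature $\tau_j$ are proportional to the priority scores $\exp(-\lambda y_a/\tau_j)$, multiplied by the weight factor $\exp(\lambda r_{ia}/\tau_j)$ and the bonus $\exp(\lambda\phi(z^j_{ia}))$.

We want a target that is a best response to the state it produces. The coordinator estimates that state from samples. If $e$ occurs $m^j_e$ times in the sample for temperature $\tau_j$, set
$$\tilde w^j_e=\frac{m^j_eW^j}{M\bar w^j_e}\,(w')^j_e.$$
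Define $\tilde x,\tilde g,\tilde h^j$ by (2), using $\tilde w$, the new matrices $z'$ and $\kappa_t$. The target is *acceptable* if
$$G(\hat y,\tilde g)\le\epsilon B\qquad\text{and}\qquad\sum_j\Gamma(\hat z^j,\tilde h^j)\le\theta\epsilon^2B.\tag{5}$$
It is *concise* if $\hat y$ lies on a grid of spacing $\epsilon^6$ and each $\hat z^j$ is given by normalized integer vectors of dimension $O(K^2L/\epsilon^6)$ with $O(L)$-bit entries.

> **Algorithm 1. MultiAlloc, for weighted matching**
>
> **Initialization:** Set $y_v=1$ for all $v$, $z^j_{uv}=1$ for $u\ne v$, and $w^j_e=\omega\exp\big(\lambda(2-s_e(y)/\tau_j)\big)$.
>
> **For** $t=1,\dots,R$:
>
> - **Step 1.** For each $j$, compute $W^j$ and draw $M$ independent edges with probabilities $\bar w^j_e/W^j$.
> - **Step 2.** Find a concise acceptable target, and move by (3) and (4). If there is none, stop with the empty matching.
>
> **Output** a maximum weight matching among the edges sampled in round $R$.

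The coordinator stores the past targets. The shares and dissimilarities of any edge can be recomputed from them. Step 1 therefore takes one scan, by weighted reservoir sampling.

**Algorithm for maximum cardinality.** The error of Algorithm 1 is proportional to $B$. To get a relative error, we first shrink the capacities. A *greedy scan* takes the edges in turn and raises each one until an endpoint is saturated.

> **Algorithm 2. MultiAlloc with reduced capacities**
>
> - **Step 1.** Run a greedy scan, and let $U$ be the set of saturated nodes. Put $b'=b$ on $U$ and $b'=0$ elsewhere.
> - **Step 2.** Repeat $k=\lceil\log_2(8/\delta)\rceil$ times: run a fresh greedy scan on the edges between $U$ and $V\setminus U$, with capacity $2b_u$ at $u\in U$ and $b_v-b'_v$ at $v\notin U$. Add to each $b'_v$, $v\notin U$, the amount that $v$ received.
> - **Step 3.** Run Algorithm 1 on the nodes with $b'_v>0$, with capacities $b'$, weights $r_e=1$, and the step size that Theorem 2 gives for accuracy $\delta/(4+8k)$.

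## 4. Analysis

### 4.1. Main results

**Theorem 1.** *Let $\delta\in(0,1/2]$. With probability at least $1-\delta/N$, Algorithm 2 returns an integral matching of cardinality at least $(1-\delta)\mathrm{OPT}$. It uses $O(\delta^{-1/2}\log^8(N/\delta))$ rounds and $\tilde O(N\delta^{-7/2})$ words.*

**Theorem 2.** *Let $\delta\in(0,1/2]$. For a suitable $\epsilon=\Theta(\sqrt\delta/\log^6(N/\delta))$, with probability at least $1-\delta/N$, Algorithm 1 returns a fractional matching of weight at least $\mathrm{OPT}-\delta B$. It uses $O(\delta^{-1/2}\log^7(N/\delta))$ rounds and $\tilde O(N\delta^{-7/2})$ words. The matching can be taken integral if the capacities are integers.*

As in Agrawal et al. (2018), the bounds for cardinality can be made independent of the number of impressions.

**Corollary 1.** *Suppose each impression is stored with its list of neighbors. After one preliminary scan, the impressions can be divided among coordinators that work independently and in parallel. Together they find a fractional matching of expected cardinality at least $(1-\delta)\mathrm{OPT}$. Each uses $O(\delta^{-1/2}\log^8(n/\delta))$ rounds and $n\delta^{-11/2}\,\mathrm{polylog}(n/\delta)$ words.*

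**Remark 1.** Algorithms that communicate only along edges need $\Omega(1/\delta)$ rounds, by a standard example. Take a path with $2k$ advertisers of capacity one and an impression between each consecutive pair. Attach one more impression at the left end or at the right end. The optimum is $2k$, and it requires the middle impression to go entirely in the opposite direction. If that impression sees neither end, the expected loss is at least $1/2$ in one of the two cases.

**Remark 2.** Suppose the edges are spread over many machines. A round of Algorithm 1 then consists of a broadcast, a sum and a weighted sample. Each greedy scan can be replaced by $O(\log N)$ sampling rounds (Lattanzi et al., 2011): repeatedly run greedy on $4N$ random edges that have no saturated endpoint. A union bound over the $2^N$ node sets shows that each repetition halves the number of such edges, except with probability $2^{-3N}$.

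**Remark 3.** The theorems bound rounds and memory, not running time. Step 2 of Algorithm 1 fits in the stated memory by exhaustive search. With polynomial scratch space between scans, one can instead solve the convex program in Lemma 3. We do not claim polynomial time and the stated working memory simultaneously.

### 4.2. A combinatorial reduction (Proof of Theorem 1)

**Lemma 1.** *The capacities $b'$ of Algorithm 2 have total at most $(2+4k)\mathrm{OPT}$. Their optimum $\mathrm{OPT}'$ is at least $(1-\delta/2)\mathrm{OPT}$. At most $O(k(n+\mathrm{OPT}))$ nodes have $b'_v>0$. These claims also hold for nonintegral $C_a$.*

*Proof.* Write $b(X)=\sum_{v\in X}b_v$. The set $U$ is a vertex cover with $b(U)\le2\,\mathrm{OPT}$. Each repetition adds at most $2b(U)$ to $b'$, which proves the first claim.

By the König–Egerváry theorem, the graph has a vertex cover $S$ with $b'(S)=\mathrm{OPT}'$. Let $X_t$ be the set of nodes of $S\setminus U$ that have not reached their original capacity after $t$ repetitions. Let $Y_t\subseteq U$ be the set of their neighbors outside $S$. Then $(S\setminus X_t)\cup Y_t$ is a vertex cover, and $b'=b$ on $S\setminus X_t$. Hence
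$$\mathrm{OPT}\le\mathrm{OPT}'-b'(X_t)+b(Y_t).$$
In repetition $t+1$, every $u\in Y_{t+1}$ has a neighbor that stays unsaturated, so $u$ sends out $2b_u$. Its recipients lie in $S\setminus U$ and had spare capacity, so they lie in $X_t$. Thus $b'(X_t)\ge2b(Y_{t+1})$, and
$$0\le\mathrm{OPT}-\mathrm{OPT}'\le b(Y_t)-2b(Y_{t+1})\qquad(0\le t<k).$$
So $b(Y_t)$ at least halves at each step, and $\mathrm{OPT}-\mathrm{OPT}'\le2^{1-k}b(U)\le\delta\,\mathrm{OPT}/2$.

At most $(2+4k)\mathrm{OPT}$ impressions have $b'_i=1$. An impression with $0<b'_i<1$ lies on an edge that saturated an advertiser, and each repetition has at most $n$ such edges. ∎

**Proof of Theorem 1.** The capacities $b'$ are integers. By Theorem 2 and Lemma 1, Step 3 returns an integral matching of size at least $\mathrm{OPT}'-\delta\,\mathrm{OPT}/2\ge(1-\delta)\mathrm{OPT}$. The number of rounds is $k+1+O(\sqrt{k/\delta}\,\log^7(N/\delta))$. ∎

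**Proof of Corollary 1.** A greedy scan with $O(n)$ words gives a value $F\in[\mathrm{OPT}/2,\mathrm{OPT}]$. Assign each impression independently and uniformly to one of $p=\max\{1,\lfloor\delta^2F/n\rfloor\}$ groups. Give each group the capacities $C_a/p$. Then $\mu:=\mathrm{OPT}/p\le4n/\delta^2$.

Suppose an optimal matching gives $k_a$ impressions to $a$. The expected shortfall of a group's part of these below $k_a/p$ is at most $\frac12\sqrt{k_a/p}$. If $p>1$, the group optima therefore have expected sum at least $\mathrm{OPT}-\frac12\sqrt{pn\,\mathrm{OPT}}\ge(1-\delta/2)\mathrm{OPT}$. If $p=1$ nothing is lost.

Each group runs Algorithm 2, but gives up if the value of its first greedy scan exceeds $H=8n/\delta^2\ge2\mu$. A minimum vertex cover of the whole instance bounds the group's optimum by a random variable $Y$ with mean $\mu$ and variance at most $\mu$. Giving up thus costs a group at most $\mathbb E[Y\mathbf 1_{Y>H}]\le4\,\mathrm{Var}(Y)/H\le\delta^2\mu$ in expectation.

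Every other group has optimum at most $2H$. By Lemma 1, its reduced instance has $O(kn/\delta^2)$ nodes, and the same count bounds the memory of its greedy scans. Apply Theorem 2 with this value of $N$. The total expected loss is $O(\delta)\mathrm{OPT}$, and we rescale $\delta$ by a constant. ∎

### 4.3. A primal-dual analysis: Proof of Theorem 2

Until the end of the proof, constants in $O(\cdot)$ do not depend on $K$. The symbol $\Delta$ now denotes the change during one round. For the state after round $t$, write $G_t=G(y,g)$ and $\Gamma_t=\sum_j\Gamma(z^j,h^j)$.

Call a state *light* if $\sum_{j,e}w^j_e/\tau_j\le B/\epsilon^2$. Note that $\sum_{j,e}\omega/\tau_j\le4B/\epsilon\le B/\epsilon^2$. Initially $s_e\ge1$, so $w^j_e\le\omega$ and the state is light. In any light state,
$$\sum_j\frac{W^j}{\tau_j}\le\frac{2B}{\epsilon^2},\qquad\sum_jW^j\le\frac{2\theta B}\epsilon.\tag{6}$$
In a light state and in the state that follows it, $w^j_e/\omega\le3N^2/\epsilon^3$, so
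$$\ln(w^j_e/\omega)\le2L.\tag{7}$$

Define the *relaxation* $\xi^j_e$ by
$$\ln\frac{w^j_e}\omega=\lambda\Big(\phi(z^j_e)-\frac{s_e(y)+\xi^j_e}{\tau_j}\Big).\tag{8}$$
It starts at zero. By (4) it never decreases, and it increases only when the cap binds.

We first show that the samples represent all possible moves at once.

**Lemma 2.** *With probability at least $1-\exp(-L)$, in every round, for every $j$, every target, every $y^\circ\in[0,1]^V$ and every $z^\circ\in\mathcal Z$,*
$$|\langle\tilde w^j-(w')^j,s(y^\circ)\rangle|\le\epsilon^3W^j,\qquad|\langle\tilde h^j-(h')^j,z^\circ\rangle|\le\epsilon^3W^j.$$

*Proof.* Fix a round and $j$, and condition on the past. Put $\alpha_e=w'_e/\bar w_e\in[0,3]$. After division by $W^j$, the two quantities are the errors of the sample means of
$$e\mapsto\alpha_e\,s_e(y^\circ)\qquad\text{and}\qquad e\mapsto\alpha_e(1+2z'_e)\,z^\circ_e.$$
Both $\alpha_e$ and $\alpha_e(1+2z'_e)$ are $O(1)$-Lipschitz in $\hat z_e$, because $\lambda\eta=1/6$. They are $O(\lambda\epsilon/\tau_J)=O(\epsilon^{-2})$-Lipschitz in $\hat y$ for the maximum norm.

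For a class $\mathcal F$ of functions on $\mathbb E$, let $\mathrm{Rad}(\mathcal F)$ be the expectation of $\sup_{f\in\mathcal F}|M^{-1}\sum_l\sigma_lf(e_l)|$, where $e_l$ are the samples and $\sigma_l$ are independent uniform signs. We use four standard facts (Ledoux & Talagrand, 1991; Boucheron et al., 2013; Krivine, 1979).

1. If all functions are bounded by $c$, the largest error of a sample mean exceeds $2\,\mathrm{Rad}(\mathcal F)+u$ with probability at most $\exp(-Mu^2/2c^2)$.
2. Composing with maps that may depend on $e$, are $c$-Lipschitz and are bounded by $c$ gives a class of complexity at most $2c\,\mathrm{Rad}(\mathcal F)+c/\sqrt M$.
3. A finite class of $\pm1$-valued functions has complexity at most $\sqrt{2\ln(2|\mathcal F|)/M}$.
4. For any real matrix $A$, the maximum of $|\sum A_{ia}\langle p_i,p_a\rangle|$ over unit vectors is at most twice its maximum over signs (Grothendieck's inequality).

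By facts 3 and 4, the class $\{e\mapsto z_e:z\in\mathcal Z\}$ has complexity $O(\sqrt{N/M})$. For fixed $\hat y$ and $y^\circ$, the same bound holds for our two classes. This follows from fact 2, subadditivity of Rad, and the identity $4ff'=(f+f')^2-(f-f')^2$.

By fact 1, for large $K$ some error exceeds $\epsilon^3/2$ with probability at most $\exp(-\Omega(KNL))$. Take a union bound over the $\exp(O(NL))$ pairs $(\hat y,y^\circ)$ on a grid of spacing $\epsilon^6$, and over all rounds and temperatures. Passing from the grid to arbitrary pairs adds $O(\epsilon^4)\le\epsilon^3/2$. ∎

From now on we assume the event of Lemma 2.

**Lemma 3.** *If the current state is light, a concise acceptable target exists. For any acceptable target, the gradients of the new state satisfy*
$$G(\hat y,g')\le5\epsilon B,\qquad\sum_j\Gamma(\hat z^j,(h')^j)\le5\theta\epsilon^2B.\tag{9}$$

*Proof.* Let $\Psi$ be a function with derivative $\Psi'(u)=\min\{\exp u,3\}$. It is convex and increasing, and $q^j_e$ in (4) is convex in the target. Minimize over all targets the convex function
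$$\epsilon\kappa_t\langle b,\hat y\rangle+\sum_j\Big[\eta\,\Phi(\hat z^j)+\frac{W^j}{\lambda M}\sum_em^j_e\,\Psi\Big(\ln\frac{w^j_e}{\bar w^j_e}+\lambda q^j_e\Big)\Big].$$
Apart from the terms $\eta\Phi$, its gradient is $\epsilon\tilde g$ in $\hat y$ and $\eta\tilde h^j$ in $\hat z^j$. So at a minimizer all gaps in (5) are zero.

We now make the minimizer concise. Let $\zeta=\epsilon^3/K$. By the Johnson–Lindenstrauss lemma, its vectors can be replaced by unit vectors in dimension $O(L/\zeta^2)$ while changing each inner product by at most $\zeta/10$. Scale them by $\sqrt{1-\zeta/4}$ and append the common coordinate $\sqrt{\zeta/4}$. All inner products are now at least $\zeta/10$, so they stay nonnegative when we round to $O(L)$ bits. Each entry of $\hat z^j$ has changed by at most $\zeta$. Also round $\hat y$ to the grid.

By the Lipschitz bounds in Lemma 2, each $\alpha_e$ and $\alpha_e(1+2z'_e)$ changes by $O(\zeta+\epsilon^4)=O(\zeta)$. Each $\Phi(\hat z^j)$ changes by at most $L\zeta B$. By (6), the left sides of (5) become $O(\epsilon B/K)$ and $O(\theta\epsilon^2B/K)$. The rounded target is therefore acceptable.

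Finally, (9) follows from (5), (6) and Lemma 2, applied to the target and to the maximizer in the definition of each gap. ∎

The same rounding shows that the gaps in (5) can be evaluated, to within an $O(1/K)$ fraction of their thresholds, by enumerating concise $y^\circ$ and $z^\circ$. Exhaustive search thus finds an acceptable target while storing only a constant number of candidates.

Next, small gaps make $x$ and $y$ nearly complementary.

**Lemma 4.** *After each round $t$,*
$$\kappa_t\big(\langle b,y\rangle-\mathrm{val}(x)\big)\le P_t:=G_t+\Gamma_t+2L^2B,\qquad\sum_{j,e}\frac{w^j_e}{\tau_j}\le\kappa_tB+P_t.$$

*Proof.* By (1) and (2), the first left side equals $G_t+\sum_{j,e}w^j_es_e(y)/\tau_j$. Use (8) with $\xi^j_e\ge0$, together with $\phi(z)\le(1+2z)z$ and $-w\ln(w/\omega)\le\omega$. This gives
$$\sum_e\frac{w^j_es_e(y)}{\tau_j}\le\langle h^j,z^j\rangle+\epsilon B.$$
Taking $z^\circ=0$ in the gap gives $\langle h^j,z^j\rangle\le\Gamma(z^j,h^j)+B\ln N$. Summing over $j$ proves the first claim. The second follows from the first, since $\langle b,y\rangle\ge0$ and $\mathrm{val}(x)\le B-\sum_ex_e$ by (1) at the all-ones prices. ∎

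Define the *motion* in round $t$, using the shares before the round, as
$$D_t=\sum_{j,e}w^j_e\min\{1,(\Delta s_e/\tau_j)^2\}.$$
The motion is paid for by the potential $\Lambda_t=\epsilon G_t+\eta\Gamma_t$.

**Lemma 5.** *If the state before round $t$ is light, then*
$$\Lambda_t+\epsilon^2G_t+\eta^2\Gamma_t+\frac{D_t}{18}\le\Lambda_{t-1}-\frac\epsilon2\kappa_{t-1}\langle b,\Delta y\rangle+O(\epsilon^2L^2B).\tag{10}$$

*Proof.* Both gaps have the form $\mathrm{gap}(u,g)=\max_{u^\circ}(\langle g,u-u^\circ\rangle+\psi(u)-\psi(u^\circ))$ with $\psi$ convex. Let $u'=(1-\gamma)u+\gamma\hat u$, where $0<\gamma\le1/2$. By convexity,
$$\mathrm{gap}(u',g')\le(1-\gamma)\,\mathrm{gap}(u,g')+\gamma\,\mathrm{gap}(\hat u,g').$$
Moreover,
$$\mathrm{gap}(u,g')-\mathrm{gap}(\hat u,g')=\langle g',u-\hat u\rangle+\psi(u)-\psi(\hat u)\le\mathrm{gap}(u,g)-\frac{\langle g'-g,u'-u\rangle}\gamma.$$
Combine the two and multiply by $\gamma/(1-\gamma)$, which lies between $\gamma+\gamma^2$ and $2\gamma$. We obtain
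$$(\gamma+\gamma^2)\,\mathrm{gap}(u',g')\le\gamma\,\mathrm{gap}(u,g)-\langle\Delta g,\Delta u\rangle+2\gamma\,\mathrm{gap}(\hat u,g').\tag{11}$$

Apply (11) to $y$ with $\gamma=\epsilon$ and to each $z^j$ with $\gamma=\eta$, and add. By (9), the last terms total at most $10(1+\eta\theta)\epsilon^2B=O(\epsilon^2L^2B)$. The inner products total
$$\frac\epsilon2\kappa_{t-1}\langle b,\Delta y\rangle+\sum_{j,e}\Big(\Delta h^j_e\,\Delta z^j_e-\Delta w^j_e\,\frac{\Delta s_e}{\tau_j}\Big).$$

Consider one summand and drop its indices. Put $d=\Delta s/\tau$, so that $q=\Delta\phi-d$. Since $\phi$ is quadratic, $(1+2z')\Delta z=\Delta\phi+(\Delta z)^2$ and $(1+2z)\Delta z=\Delta\phi-(\Delta z)^2$. The summand therefore equals
$$(w'-w)\,q+(w'+w)(\Delta z)^2.$$
If $q\ge0$, then $w'-w\ge w\min\{q,1\}$ whether or not the cap binds. If $q<0$, then $w-w'\ge\frac w2\min\{|q|,1\}$. So the summand is at least $\frac w2\min\{1,q^2\}+w(\Delta z)^2$.

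Finally, $|d|\le|q|+3|\Delta z|$ gives $\min\{1,d^2\}\le2\min\{1,q^2\}+18(\Delta z)^2$. The summand is thus at least $\frac w{18}\min\{1,d^2\}$. ∎

The motion weights each edge by its share, so by itself it says nothing about edges with tiny shares. The vectors let us control those edges too.

**Lemma 6.** *Let $z\in\mathcal Z$, $h\in\mathbb R^{\mathbb E}_{\ge0}$, $f\in\mathbb R^V$ and $\rho>0$. There is $c\in\mathbb R^V_{\ge0}$ such that $c_v+c_{v'}\ge1$ whenever $z_{vv'}\le1/(2L^2)$ and $|f_v-f_{v'}|\ge\rho$, and*
$$\langle b,c\rangle\le600\,\Gamma(z,h)+\frac{600}L\sum_{(i,a)\in\mathbb E}h_{ia}\min\Big\{1,\frac{(f_i-f_a)^2}{\rho^2}\Big\}.$$

*Proof.* Put $X_{uv}=1-z_{uv}$ and $\chi_{uv}=1-\exp(-(f_u-f_v)^2/\rho^2)$. The matrix with entries $1-\chi_{uv}/L$ is a convex combination of the all-ones matrix and a Gaussian kernel matrix. So it is positive semidefinite and nonnegative, with unit diagonal. By the Schur product theorem, its entrywise product with $X$ has the same properties. Hence
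$$z^\circ_{uv}=z_{uv}+X_{uv}\chi_{uv}/L$$
defines a member of $\mathcal Z$.

Let $\pi_v$ be the distribution on $V$ with $\pi_v(u)$ proportional to $\exp(-Lz_{uv})$. Put $d_v=\sum_u\pi_v(u)X_{uv}\chi_{uv}$. Since $\exp(-x)\le1-x/2$ on $[0,1]$,
$$\Phi(z^\circ)-\Phi(z)=\sum_vb_v\ln\sum_u\pi_v(u)\exp(-X_{uv}\chi_{uv})\le-\tfrac12\langle b,d\rangle.$$
The definition of the gap now gives
$$\tfrac12\langle b,d\rangle\le\Gamma(z,h)+\frac1L\sum_eh_e\chi_e.$$
Since $1-\exp(-x)\le\min\{1,x\}$, the vector $c=300d$ has the claimed cost.

Let $v,v'$ be as in the statement. Their vectors are at distance $\sqrt{2z_{vv'}}\le1/L$. So $|z_{uv}-z_{uv'}|\le1/L$ for all $u$, and $\pi_{v'}\ge\exp(-2)\,\pi_v$. The nodes $u$ with $z_{uv}>1/2$ have $\pi_v$-mass at most $N\exp(-L/2)\le1/2$. Every other $u$ has $X_{uv},X_{uv'}\ge1/4$. Also, $f_u$ differs by at least $\rho/2$ from $f_v$ or from $f_{v'}$, so $\chi_{uv}+\chi_{uv'}\ge1/5$. Therefore
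$$d_v+d_{v'}\ge\exp(-2)\cdot\tfrac12\cdot\tfrac14\cdot\tfrac15>\tfrac1{300}.\qquad∎$$

We can now bound the cost of all relaxations. This is where the range of temperatures is used.

**Lemma 7.** *If the states after rounds $0,\dots,T-1$ are light, then the prices $y_T$ after round $T$ satisfy*
$$\mathrm{OPT}\le\langle b,y_T\rangle+\epsilon^2B+Q_T,\qquad Q_T:=1200\,\epsilon\sum_{t=1}^T\Big(\Gamma_{t-1}+\frac{3\theta^2}LD_t\Big).$$

*Proof.* Put $\xi_e=\max_j\xi^j_e$ and $\bar s_e=s_e(y)+\xi_e$. Fix a round $t\le T$. Let $f=\Delta y$ on $\mathbb I$ and $f=-\Delta y$ on $\mathbb A$, so that $\Delta s_{ia}=f_i-f_a$. For each $k$, apply Lemma 6 with $\rho=\tau_k/\theta$ to $z^k$ and $h^k$ as they are before the round. Let $c^t$ be the sum of the resulting vectors. Since $h^k_e\le3w^k_e$,
$$\langle b,c^t\rangle\le600\big(\Gamma_{t-1}+3\theta^2D_t/L\big).$$
We claim that every edge $e=(i,a)$ satisfies
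$$\Delta\xi_e\le2\epsilon\,(c^t_i+c^t_a).\tag{12}$$

Suppose $\Delta\xi_e>0$, and let $j$ attain the new maximum. The cap binds at $j$, so the new share is at least three times the old one and exceeds $\omega$. By (8), with $\phi\le2$ and $|\Delta\phi|\le3\eta=1/(2\lambda)$,
$$\bar s'_e\le2\tau_j\qquad\text{and}\qquad\bar s'_e\le\bar s_e-\frac{\tau_j}{2\lambda}.$$
Let $\sigma=\max\{\bar s_e,\tau_J\}$. We deduce that $\bar s'_e\le\bar s_e-\sigma/(8\lambda)$. If $\sigma\le4\tau_j$, this follows from the second inequality. Otherwise $\sigma=\bar s_e>4\tau_j$, and it follows from the first. Since $|\Delta s_e|\le2\epsilon$,
$$0<\Delta\xi_e\le|\Delta s_e|-\frac\sigma{8\lambda}\le2\epsilon.$$

In particular $\sigma<16\lambda\epsilon$, so $\tau_J<4L^2\sigma<\tau_0$. Choose $k$ with $4L^2\sigma\le\tau_k<8L^2\sigma$. Then $|\Delta s_e|>\sigma/(8\lambda)>\tau_k/\theta$. By (7) and (8), before the round,
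$$z^k_e\le\phi(z^k_e)\le\frac{2L}\lambda+\frac\sigma{\tau_k}\le\frac1{2L^2}.$$
Lemma 6 gives $c^t_i+c^t_a\ge1$, which proves (12).

After round $T$, (7) and (8) at the lowest temperature give $s_e(y_T)+\xi_e\ge-2L\tau_J/\lambda\ge-\epsilon^2$. By (12), the prices $y_T+2\epsilon\sum_tc^t+\epsilon^2\mathbf 1$ have nonnegative slack on every edge. Weak duality completes the proof. ∎

**Proof of Theorem 2.** We show by induction that all states are light. Let $1\le T\le R$, and suppose the states after rounds $0,\dots,T-1$ are light. By Lemma 3, the first $T$ rounds succeed. Put
$$\Sigma_T=\sum_{t=1}^T\Big(\frac{\eta^2\Gamma_t}2+\frac{D_t}{18}\Big),\qquad a_t=\langle b,y_t\rangle-\mathrm{OPT}.$$

Initially $G_0\le B$ and $a_0\le B$. The initial $z^j$ minimizes $\Phi$, so $\Gamma_0\le\sum_{j,e}h^j_e\le6L\epsilon B$. Hence $\Lambda_0=O(\epsilon B)$. Since $\eta^{-2}=O(L^6)$ and $\theta^2/L=O(L^9)$, there is an absolute constant $C$ such that
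$$Q_T\le C\epsilon L^9(\Sigma_T+\epsilon B).\tag{13}$$

Summation by parts gives
$$-\sum_{t=1}^T\kappa_{t-1}(a_t-a_{t-1})=a_0+\frac\epsilon2\sum_{t=1}^T\kappa_{t-1}a_t-\kappa_Ta_T.$$
By Lemma 4 and $\mathrm{val}(x)\le\mathrm{OPT}$, we have $\kappa_ta_t\le P_t$. As $P_t\ge0$, also $\kappa_{t-1}a_t\le P_t$. By Lemma 7, $-a_T\le\epsilon^2B+Q_T$. Now sum (10) over $t\le T$, using $T\le3L/\epsilon$ and $\kappa_T\epsilon^2\le1$:
$$\Lambda_T+\sum_{t=1}^T\Big(\epsilon^2G_t+\eta^2\Gamma_t+\frac{D_t}{18}\Big)\le\frac{\epsilon^2}4\sum_{t=1}^T(G_t+\Gamma_t)+\frac\epsilon2\kappa_TQ_T+O(\epsilon L^3B).$$
Since $\epsilon\le\eta$, moving the first sum on the right to the left leaves at least $\Lambda_T+\Sigma_T$ there. By (13) and $\kappa_T\le1/(K\epsilon^2L^9)$, the next term is at most $(\Sigma_T+\epsilon B)/2$ when $K\ge C$. We conclude that
$$\Lambda_T+\tfrac12\Sigma_T=O(\epsilon L^3B).\tag{14}$$
In particular $P_T\le\Lambda_T/\epsilon+2L^2B=O(L^3B)$. By Lemma 4,
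$$\sum_{j,e}\frac{w^j_e}{\tau_j}\le\kappa_TB+O(L^3B)\le\frac B{\epsilon^2}$$
for large $K$. This completes the induction.

Now fix $K$ and absorb it into the $O(\cdot)$ notation. At $T=R$, (13) and (14) give $Q_R=O(\epsilon^2L^{12}B)$. Also $1/\kappa_R=O(\epsilon^2L^9)$. By Lemmas 4 and 7, the final allocation satisfies
$$\mathrm{val}(x)\ge\mathrm{OPT}-\epsilon^2B-Q_R-\frac{P_R}{\kappa_R}\ge\mathrm{OPT}-O(\epsilon^2L^{12}B).$$
By (1), (6) and Lemma 2, its sampled version has $\mathrm{val}(\tilde x)\ge\mathrm{val}(x)-2\epsilon B/\kappa_R$. So the edges sampled in the last round contain a matching of weight at least $\mathrm{OPT}-O(\epsilon^2L^{12}B)$.

Choose $\epsilon=\sqrt\delta/(K'\ln^6(N/\delta))$ for a sufficiently large constant $K'$. Then the requirements on $\epsilon$ hold and the loss is at most $\delta B$. The failure probability is at most $\exp(-L)\le\delta/N$. The number of rounds is $R=O(L/\epsilon)=O(\delta^{-1/2}\log^7(N/\delta))$. The memory is dominated by the stored targets, which take $R(J+1)N\cdot O(L/\epsilon^6)=\tilde O(N\delta^{-7/2})$ words. ∎

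## References

Agrawal, S., Mirrokni, V., and Zadimoghaddam, M. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *ICML*, 2018.

Ahn, K. J. and Guha, S. Access to data and number of iterations: Dual primal algorithms for maximum matching under resource constraints. *ACM Trans. Parallel Comput.*, 4(4), 2018.

Arora, S., Rao, S., and Vazirani, U. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 56(2), 2009.

Assadi, S. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. In *SOSA*, 2024.

Assadi, S. and Sundaresan, J. Hidden permutations to the rescue: Multi-pass streaming lower bounds for approximate matchings. In *FOCS*, 2023.

Assadi, S., Liu, S. C., and Tarjan, R. E. An auction algorithm for bipartite matching in streaming and massively parallel computation models. In *SOSA*, 2021.

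Assadi, S., Jambulapati, A., Jin, Y., Sidford, A., and Tian, K. Semi-streaming bipartite matching in fewer passes and optimal space. In *SODA*, 2022.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Charles, D., Chickering, M., Devanur, N. R., Jain, K., and Sanghi, M. Fast algorithms for finding matchings in lopsided bipartite graphs with applications to display ads. In *EC*, 2010.

Cohen, E. and Roghani, M. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.

Fox, M. J. and Shamma, J. S. Population games, stable games, and passivity. *Games*, 4(4), 2013.

Hofbauer, J. and Sandholm, W. H. Stable games and their dynamics. *J. Economic Theory*, 144(4), 2009.

Kathuria, T., Liu, Y. P., and Sidford, A. Unit capacity maxflow in almost $O(m^{4/3})$ time. In *FOCS*, 2020.

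Khandekar, R., Khot, S., Orecchia, L., and Vishnoi, N. K. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.

Krivine, J.-L. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31, 1979.

Łącki, J., Mitrović, S., Ramachandran, S., and Sheu, W.-H. Faster MPC algorithms for approximate allocation in uniformly sparse graphs. arXiv:2506.04524, 2025.

Lattanzi, S., Moseley, B., Suri, S., and Vassilvitskii, S. Filtering: A method for solving graph problems in MapReduce. In *SPAA*, 2011.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Lee, Y. T. and Sidford, A. Path finding methods for linear programming. In *FOCS*, 2014.

Mądry, A. Navigating central path with electrical flows: From flows to matchings, and back. In *FOCS*, 2013.
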